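# The Limits of Optimizing by Verifying: Black-Box Lower Bounds for Matroid Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger showed that random sampling reduces finding an optimum basis of an $m$-element, rank-$r$ matroid to $O(\log(m/r))$ verifications and as many *base cases*. A base case is a problem on $O(r)$ elements that must be solved by other means. We ask whether a better black-box reduction could use fewer base cases.

When $m\ge 3r$ is polynomial in $r$, we prove that every randomized reduction making at most $r^{1/2-\epsilon}$ verifications needs $\Omega(\log(m/r))$ base cases. This holds even if the verifier reports all fundamental circuits and extends independent sets to unspecified bases. If $m=r^{1+\gamma}$, base cases have $r^{1+\delta}$ elements, and $\gamma/\delta$ is not an integer, we obtain the exact count. Sampling uses $\lceil\gamma/\delta\rceil$ base cases, and saving even one costs $\Omega(\sqrt r)$ verifications.

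The exponent $1/2$ is best possible: $O(\sqrt{r\log(2m/r)})$ calls to the strengthened verifier suffice with no base case at all. With only independence tests and an ordinary verifier that accepts arbitrary weights, $r^{2/3}\,\mathrm{polylog}\,m$ expected calls suffice.

## 1 Introduction

Checking a solution is often easier than finding one, and random sampling can turn a checker into a solver. One solves a sample, uses the checker to collect the elements that the sample's solution gets wrong, and solves the problem on those elements. This leaves a sequence of small problems that still have to be solved from scratch. In this paper we study how long that sequence must be for matroids.

### 1.1 Optimization and Verification

An element $e$ *improves* an independent set $T$ if the elements of $T$ lighter than $e$ do not span it. A *verifier* lists the elements that improve a given independent set.

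Karger [Kar98, Theorem 2.5] found a minimum weight basis using $O(\log(m/r))$ verifications and $O(\log(m/r))$ base cases of size $O(r)$. For graphs, contraction removes the resulting logarithmic overhead and gives a linear-time minimum spanning tree algorithm [KKT95]. Karger remarked that general matroids appear to have no such remedy. We prove a black-box form of this remark, in a model that gives the algorithm much more than a verifier.

**Definition 1.1.** A *reduction* is given the ground set $E$, distinct weights, and the rank $r$ of an unknown $m$-element matroid. It may use randomness and unlimited computation. It learns about the matroid in two ways.

- A *static call* specifies sets $I\subseteq S\subseteq E$ of any size. If $I$ is dependent, the oracle says so. Otherwise it returns some basis $B$ of $S$ containing $I$, together with the fundamental circuit of every element of $E-B$ spanned by $B$. The oracle chooses $B$.
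- A *base case of size $s$* specifies a set of at most $s$ elements and any weights on it. The oracle returns the optimum basis of that set.

For every matroid and every valid oracle, the reduction must output the optimum basis with probability at least $1/2$.

One static call tests independence, computes the rank and closure of a set, or verifies an independent set for all weightings at once. One call even determines a binary matroid completely.

Contractions are covered as well. A static call finds a basis of the contracted set, and we include that basis in the next call as its lightest elements. This adds at most $r$ to the size of a base case.

### 1.2 Counting Base Cases

Suppose base cases have size $\lambda r$, where $\lambda\ge3$. With a suitable sampling rate, Karger's algorithm uses $\lceil\log(m/r)/\log(2\lambda/3)\rceil$ base cases and one fewer verification (Lemma 1.7). Our main result is that many more verifications do not help.

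**Theorem 1.2.** *Fix $0<\epsilon\le1/2$ and $c>1$. Let $r$ be sufficiently large, $m\ge3r$ and $\lambda\ge3$. Suppose a reduction makes at most $r^{1/2-\epsilon}$ static calls and uses at most $t$ base cases of size $\lambda r$.*

*(a) If $m\le r^c$, then*
$$t=\Omega\Big(1+\frac{\log(m/r)}{\log\lambda}\Big),$$
*where the constant depends only on $\epsilon$ and $c$.*

*(b) If $\log m\le r^{\epsilon/2}$, then*
$$t=\Omega\Big(1+\frac{\log(m/r)}{\log(\lambda\log(m/r))}\Big).$$

Part (a) matches sampling up to a constant factor. For larger base cases even that factor disappears.

**Theorem 1.3.** *Fix $\gamma,\delta>0$ with $\gamma/\delta$ not an integer. Let $r$ be sufficiently large, let $m=\lceil r^{1+\gamma}\rceil$, and allow base cases of size $r^{1+\delta}$. Then $\lceil\gamma/\delta\rceil$ base cases and $\lfloor\gamma/\delta\rfloor$ verifications suffice. Every reduction that uses fewer base cases needs $\Omega(\sqrt r)$ static calls.*

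These theorems count calls. They do not bound the running time of algorithms that can read a representation of the matroid.

### 1.3 Doing Without Base Cases

The exponent $1/2$ in these theorems cannot be raised.

**Theorem 1.4.** *There is a deterministic reduction with no base cases and $O(\sqrt{r\log(2m/r)})$ static calls. For $m\ge3r$, every reduction with no base cases needs $\Omega(\sqrt r)$ static calls.*

For polynomial $m$, the number of base cases therefore stays at $\Theta(\log(m/r))$ as the budget of static calls grows from $\log m$ to $r^{1/2-\epsilon}$. It is zero once the budget reaches a constant times $\sqrt{r\log r}$.

Karger also eliminated base cases, by running the greedy algorithm through the verifier. That takes $O(r\log(m/r))$ calls [Kar98, Lemma 2.4 and Corollary 2.7]. If we may change the weights and test independence, we can do polynomially better.

**Theorem 1.5.** *Let $r\ge2$. Given an independence oracle and a verifier that accepts arbitrary weights, a Las Vegas algorithm finds the optimum basis with $O(r^{2/3}\log^{4/3}r\cdot\log(2m/r))$ expected calls.*

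For this weaker pair of oracles we do not close the gap between $r^{1/2}$ and $r^{2/3}$.

### 1.4 Related Work

Solving a sample and collecting its violators goes back to Clarkson [Cla95]. The same idea underlies the filtering algorithms of Lattanzi, Moseley, Suri and Vassilvitskii [LMSV11]. Lower bounds are known for the number of violators of a *random* sample [CGLS15], but they say nothing about subproblems chosen adaptively.

Assadi, Karpov and Zhang [AKZ19] proved pass lower bounds for streaming linear programming, which limit Clarkson-type algorithms. That route is unavailable for matroids, since one pass that stores $O(r)$ elements maintains an optimum basis.

The closest lower bounds for matroids concern independence oracles. Karp, Upfal and Wigderson [KUW88] showed that finding a basis takes $\tilde\Omega(m^{1/3})$ rounds of polynomially many independence queries. A verification can be simulated by one such round, so their bound applies to the oracles of Theorem 1.5. Banihashem, Hajiaghayi, JafariRaviz and Mittal [BHJM26] showed that independence queries of total size $\Omega(m^2)$ are needed to estimate the rank. Both problems are unweighted, and a single static call solves them.

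Streit and Garg [SG24] study reductions from optimization to basis search. They describe a folklore reduction with $m$ basis searches. For binary matroids they give one with $O(\log r)$ rounds of basis searches and independence queries. Theorem 1.4 determines the cost for general matroids, up to a factor $O(\sqrt{\log(2m/r)})$, when each basis search comes with its fundamental circuits.

### 1.5 Preliminaries and Definitions

Logarithms written $\log$ are to base 2. We use standard matroid terminology [Oxl11].

We write $\mathrm{OPT}(S)$ for the minimum weight basis of $S$, and $\mathrm{OPT}$ for $\mathrm{OPT}(E)$. An element is in $\mathrm{OPT}$ exactly when the lighter elements do not span it. Hence $\mathrm{OPT}$ contains a basis of every prefix of the weight order, and its elements improve every independent set. A basis is optimum exactly when no element outside it improves it.

Let $S(p)$ contain each element of $S$ independently with probability $p$. We use the Chernoff bound and the following result.

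**Theorem 1.6** ([Kar98, Theorem 2.2], generalizing [KKT95]). *Let $S$ have rank at most $r$. The number of elements of $S$ that improve $\mathrm{OPT}(S(p))$ has expectation at most $r/p$. It exceeds $3r/(2p)$ with probability at most $e^{-r/12}$.*

The next lemma is Karger's algorithm with a general sampling rate.

**Lemma 1.7.** *Let $m>r$, $\lambda\ge3$ and $t=\lceil\log(m/r)/\log(2\lambda/3)\rceil$. Then $t$ base cases of size $\lambda r$ and $t-1$ verifications find $\mathrm{OPT}$ with probability at least $1-te^{-r/12}$.*

*Proof.* Put $p=3/(2\lambda)$, $S_1=E$ and $S_{i+1}=S_i(p)$. Solve $S_t$ as a base case. Its expected size is at most $r/p$, so by the Chernoff bound it has more than $\lambda r$ elements with probability at most $e^{-r/12}$.

For $i=t-1,\dots,1$, find the elements of $S_i$ that improve $\mathrm{OPT}(S_{i+1})$ and solve them as a base case. The result is $\mathrm{OPT}(S_i)$, and Theorem 1.6 bounds the size. □

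## 2 A Family of Hard Matroids

Our matroids are defined by capacities on a chain of sets. Both the capacities and the sets are hidden.

Hiding the capacities defeats static calls. Such a call learns about a set only by filling it exactly to capacity, and it is hard to do this for many sets without overfilling one.

A base case need not guess capacities, because it may overfill as many sets as it likes. To defeat base cases we arrange the sets in a forest. Until a node has been discovered, the elements that would fill its children's sets are hidden among many decoys. A base case can then advance only about one level of the forest on average.

### 2.1 A Tradeoff Theorem

**Definition 2.1.** A *template* is a rooted tree on the nodes $0,\dots,n-1$ in which the subtree of each node $y$ is an interval $[y,y+\sigma(y))$. Every node counts as its own ancestor.

- The *height* is the largest number of proper ancestors of a node.
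- The *mean depth* is the average number of ancestors, $A=\frac1n\sum_y\sigma(y)$.
- The template has *skew at most $D$* if $\sigma(y)\le D(y-p)$ whenever $p$ is the parent of $y$.

**Theorem 2.2.** *Let $r$ exceed a suitable absolute constant, and let $\lambda\ge1$, $D\ge1$ and $0<\eta\le1/2$. Take a template with $n$ nodes, height $L$, mean depth $A$ and skew at most $D$. Put $\Lambda=\lceil216D\lambda/\eta\rceil$, and suppose that*
$$m\ge3r\Lambda^L,\qquad D\le\frac{\eta\sqrt r}{100\log r},\qquad q+1\le\frac{\eta\sqrt r}{400\,n}.$$
*If a reduction makes at most $q$ static calls and uses at most $t$ base cases of size $\lambda r$, then*
$$t\ \ge\ \frac{1-\eta}{1+\eta}\,A.$$

We prove this in Section 3. First we derive the lower bounds of the introduction from it.

### 2.2 Choosing the Template

The *base-$b$ template* of height $L$ has nodes $0,\dots,b^L-1$. The parent of $y>0$ is obtained by replacing its lowest nonzero base-$b$ digit by zero. If that digit has place value $b^v$, then the subtree of $y$ is $[y,y+b^v)$, and $y$ exceeds its parent by at least $b^v$. So the skew is at most 1. A node has one proper ancestor for each nonzero digit, so
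$$A=1+(1-1/b)L\ \ge\ (1-1/b)(L+1).$$

*Proof of Theorem 1.2.* Take $\eta=1/2$.

For (a), use the base-2 template with $D=1$ and
$$L=\min\Big\{\Big\lfloor\frac{\log(m/3r)}{\log\Lambda}\Big\rfloor,\ \Big\lfloor\frac\epsilon2\log r\Big\rfloor\Big\}.$$
Since $n\le r^{\epsilon/2}$, Theorem 2.2 applies for large $r$ and gives $t\ge(L+1)/6$. The claim follows from $\log\Lambda=O(\log\lambda)$ and $\log r\ge\log(m/r)/c$.

For (b), put $D=\log(m/r)$ and use a path of height $L=\lfloor\log(m/3r)/\log\Lambda\rfloor$. Its skew is at most $D$ because $L\le D$. It has $L+1\le2r^{\epsilon/2}$ nodes and mean depth $1+L/2$. Also $D\le r^{1/4}$. So Theorem 2.2 again gives $t\ge(L+1)/6$, and now $\log\Lambda=O(\log(\lambda\log(m/r)))$. □

*Proof of Theorem 1.3.* The upper bound is Lemma 1.7 with $\lambda=r^\delta$, since $\log(m/r)/\log(2\lambda/3)$ tends to the non-integer $\gamma/\delta$.

For the lower bound, use the base-$b$ template with $L=\lfloor\gamma/\delta\rfloor$, $b=4(L+1)$, $D=1$ and $\eta=1/b$. Then $n$ and $\eta$ are constants and $\Lambda=O(r^\delta)$. As $\delta L<\gamma$, we have $m\ge3r\Lambda^L$ for large $r$. Hence either $q+1>\eta\sqrt r/(400n)$, or
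$$t\ge\frac{(1-\eta)^2}{1+\eta}(L+1)\ge(1-3\eta)(L+1)>L.\qquad\square$$

The one-node template has $L=0$ and $A=1$. With $\eta=1/2$, it gives the lower bound of Theorem 1.4.

### 2.3 The Construction

Fix parameters as in Theorem 2.2, and put
$$h=\lfloor\sqrt r/2\rfloor,\qquad K=\lfloor h/n\rfloor,\qquad N=Kn,\qquad g=\lfloor r/2\rfloor.$$
The hypotheses give $n\le\sqrt r/800$ and $q+1\le\sqrt r/800$. Therefore
$$h\ge\sqrt r/3,\qquad h/2\le N\le h,\qquad q+1\le\eta K/64.\tag{1}$$
Place $K$ copies of the template side by side, forming a forest on the nodes $0,\dots,N-1$.

**Elements.** In order of increasing weight, divide the ground set into groups $E_0,\dots,E_N$.

- Group $E_0$ has $g+6h\Lambda^L$ elements.
- Each of $E_1,\dots,E_{N-1}$ has $6h\Lambda^L$ elements.
- Group $E_N$ has the rest. There are at least $r$ of these, since $g+6hN\Lambda^L\le2r\Lambda^L$.

**Levels.** Elements of $E_N$ have level $N$. An element $e\in E_z$ with $z<N$ has a coin at each proper ancestor of $z$. All coins are independent and show heads with probability $1/\Lambda$. The element walks from the root of $z$'s tree toward $z$. It stops at the first node where its coin shows tails, or at $z$ if there is none. This node is its *level* $\ell(e)$.

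Thus $\ell(e)\le z$, and $\ell(e)$ is in the same tree as $z$. Put
$$F_y=\{e:\ell(e)\le y\}.$$

**Capacities.** For $y<N$, let $a_y=g+2hy$ and choose $c_y$ uniformly from $\{a_y,\dots,a_y+h-1\}$. These choices are independent of each other and of the coins. Put $c_N=r$. Then $g\le c_0<\dots<c_N$.

**The matroid.** A set $T$ is independent in $M$ if
$$|T\cap F_y|\le c_y\qquad\text{for all }0\le y\le N.$$
This is a nested matroid: it is the job sequencing matroid in which $e$ is a unit job with deadline $c_{\ell(e)}$. Its rank is $r$, since any $r$ elements of $E_N$ are independent.

Call $y$ *tight* for an independent set $T$ if $|T\cap F_y|=c_y$.

**Lemma 2.3.** *An independent set $T$ spans $e\notin T$ exactly when $e\in F_y$ for some tight $y$. For the least such $y$, the fundamental circuit of $e$ is $(T\cap F_y)+e$.*

*Proof.* The constraints violated by $T+e$ are those of the tight $y$ with $e\in F_y$, and each is violated by one. Deleting an element repairs them all exactly when that element lies in the smallest of these sets. □

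**Lemma 2.4.** *With probability at least $1-he^{-3h/4}$, every node is tight for $\mathrm{OPT}$.*

*Proof.* For $0<z<N$, the number of elements of $E_z$ with level $z$ is binomial with mean at least $6h$. By the Chernoff bound, all these numbers are at least $3h$ with the stated probability. Every element of $E_0$ has level 0.

In that event, choose $c_0$ elements of $E_0$. For each $0<z\le y$, choose $c_z-c_{z-1}<3h$ elements of $E_z$ with level $z$. The chosen elements form an independent set of size $c_y$ in the prefix $E_0\cup\dots\cup E_y$. This prefix lies in $F_y$, and $\mathrm{OPT}$ contains a basis of it. So $y$ is tight for $\mathrm{OPT}$. □

*Remark.* All sets of at most $g$ elements are independent, so the answer to a call with $|S|<g$ is known in advance. Our lower bounds therefore hold even if such calls are free. Similar padding is used in [BHJM26].

## 3 Proof of Theorem 2.2

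We fix an oracle and keep track of the nodes that the reduction may have discovered. We then bound its progress in two separate arguments. For static calls we fix the coins and use the randomness of the capacities. For base cases we do the reverse.

### 3.1 Opening Nodes

The oracle answers a static call $(I,S)$ by growing a set $B$, initially empty, in two stages.

1. Insert the elements of $I$ in order of nonincreasing level, breaking ties by weight. If an element cannot be inserted without making $B$ dependent, stop and answer "dependent."
2. Scan $S-I$ from heaviest to lightest, inserting each element that keeps $B$ independent.

It answers a base case by growing a set $B$ with the greedy algorithm.

By averaging [Yao77], we may fix the reduction's random bits so that it succeeds with probability at least $1/2$ on our random matroid with this oracle. We append one static call in which $I=S$ is the reduction's output, so there are at most $q+1$ static calls. We may assume $t<A$, as otherwise there is nothing to prove. Since $A\le n$, there are then at most $h$ calls in all.

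Each node of the forest is initially *closed*. Nodes become *open*, permanently, by two rules.

- In a static call, an insertion may make closed nodes tight. Each such node is a *hit*. Immediately after the insertion, we open all nodes of every tree that contains a hit.
- In a base case, as soon as $|B\cap F_y|$ reaches $a_y$, we open $y$ and its ancestors.

The set $W$ of open nodes always contains the ancestors of its members. Let $M_W$ be the matroid defined by the constraints for $y\in W\cup\{N\}$ alone.

**Lemma 3.1.** *Let $W$ be the open set at the end of a call. The oracle would give the same answer to that call on $M_W$ as it gives on $M$.*

*Proof.* Every node that is tight for the final set $B$ is open. An insertion allowed in $M$ is allowed in $M_W$. An insertion refused in $M$ is refused because of a constraint that is tight then, and hence at the end, so it is also refused in $M_W$.

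Thus the two matroids agree on whether $I$ is dependent and on the set returned. The fundamental circuits agree by Lemma 2.3, whose proof applies to both matroids. □

**Lemma 3.2.** *Let $W$ be a fixed set that contains the ancestors of its members. Then $M_W$ is determined by the capacities and the coins at nodes of $W$.*

*Proof.* Let $e\in E_z$ with $z<N$. The coins at nodes of $W$ either determine $\ell(e)$, or show that the walk of $e$ reaches the first ancestor $u$ of $z$ outside $W$.

In the second case $\ell(e)$ lies in the subtree of $u$, which is an interval disjoint from $W$. So for $y\in W$ we have $e\in F_y$ exactly when $u\le y$. □

We measure progress by the potential
$$\Phi(W)=\sum_{y\in W}\sigma(y).$$
It starts at 0. A fully open tree contributes $nA$, and the fully open forest has potential $NA$.

### 3.2 Static Calls

**Lemma 3.3.** *In any static call, at most three insertions produce hits.*

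*Proof.* Inserting $e$ can hit only nodes $y\ge\ell(e)$. After that, no element of level at most $y$ can be inserted. So in the first stage, an insertion that produces a hit is the last insertion of that stage.

Suppose the first hit of the second stage comes from inserting $e\in E_z$. Then $z<N$, and all elements still to be scanned have level at most $z$. If some hit lies in a tree after that of $z$, there are no more insertions.

Otherwise the hit lies in the tree of $z$, which is now opened. Elements with levels in earlier trees can no longer be inserted. So any further hit lies in a tree after that of $z$, and it ends the insertions. □

One insertion can still hit many nodes. The next lemma shows that this is rare.

**Lemma 3.4.** *The expected total number of hits is at most $16(q+1)$.*

*Proof.* Fix the coins. We expose the capacities as the run proceeds. For each closed node $y$, let $d_y$ be the least value of $c_y$ not yet excluded, so initially $d_y=a_y$. A *test* of $y$ asks whether $c_y=d_y$, and increases $d_y$ by one if the answer is no.

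After each insertion in a static call, we test every closed $y$ with $|B\cap F_y|=d_y$. The successful tests are exactly the hits. Nodes that remain closed again satisfy $|B\cap F_y|<d_y$. Whenever a node is opened, by either rule, we expose its capacity.

The exposed information determines the run. In particular, a base case uses no information about a node that stays closed, since there $|B\cap F_y|<a_y$ throughout. So at each moment, the capacities of the closed nodes not yet hit are conditionally independent and uniform on their remaining values. Every test therefore succeeds with conditional probability at least $1/h$.

Cut a static call into stretches after each insertion that produces a hit. By Lemma 3.3 there are at most four stretches. A stretch has at most $h$ tests in expectation up to its first success. It has fewer than $N$ tests after that, since they all belong to the same insertion. Hence the expected number of tests in the whole run is at most
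$$4(h+N)(q+1)\le8h(q+1).$$

It remains to compare hits with tests. Put $\psi_y=0$ if $y$ has been hit. Otherwise put $\psi_y=(u+1)/2$, where $u$ is the number of values of $c_y$ not excluded by tests. A test changes $\psi_y$ to 0 with probability $1/u$ and to $u/2$ otherwise. So it decreases $\psi_y$ by exactly 1 in expectation.

No $\psi_y$ ever increases, and a node that has been hit has lost all of its initial value $(h+1)/2$. Therefore
$$\frac{h+1}2\,\mathbb E[\text{hits}]\le\mathbb E[\text{tests}]\le8h(q+1).\qquad\square$$

**Corollary 3.5.** *With probability at least $3/4$, the static calls together increase $\Phi$ by at most $\eta NA$.*

*Proof.* By (1) and Markov's inequality, there are at most $\eta K$ hits with probability at least $3/4$. Each hit adds at most $nA$. □

### 3.3 Base Cases

For a set $S$ of elements, let $J(W,S)$ be the number of pairs $(e,p)$ such that $e\in S$, the node $p$ is outside $W$, and $p$ is a proper ancestor of $\ell(e)$. This measures how far $S$ reaches into the undiscovered part of the forest.

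**Lemma 3.6.** *A base case on $S$, begun with open set $W$, increases $\Phi$ by at most*
$$N+\frac{D+1}h\,J(W,S).$$

*Proof.* The newly opened nodes that are roots, or whose parents are in $W$, have disjoint subtrees. Together they contribute at most $N$.

Group the other newly opened nodes by their parent $p\notin W$. Fix such a $p$, and let $y$ be its largest newly opened child. The subtrees of its newly opened children are disjoint and lie in the interval $(p,y+\sigma(y))$. So these children contribute at most
$$y-p+\sigma(y)\le(D+1)(y-p).$$

Let $B\subseteq S$ be the set returned. Since $y$ was opened, some $y'$ in the subtree of $y$ has $|B\cap F_{y'}|\ge a_{y'}$. Since $B$ is independent, $|B\cap F_p|<a_p+h$. The number of elements of $B$ with level in $(p,y']$ is therefore at least
$$2h(y'-p)-h\ \ge\ h(y-p).$$

Every node of $(p,y']$ is a proper descendant of $p$. So $p$ occurs in at least $h(y-p)$ of the pairs counted by $J(W,S)$. Summing over $p$ proves the lemma. □

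For a set chosen without knowledge of the coins at closed nodes, $J$ is small. The reduction does have some knowledge of them, because they influence which nodes have been opened. We handle this with a union bound over all possible histories of openings.

**Lemma 3.7.** *With probability at least $1-r^{-\sqrt r/2}$, every base case increases $\Phi$ by at most $(1+\eta)N$.*

*Proof.* Fix the capacities. Put $X=\eta Nh/(D+1)$, so that $X\ge\eta r/(36D)$ by (1). By Lemma 3.6, it suffices to show that every base case has $J\le X$.

A *schedule* is a sequence of node sets $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_h$, each containing the ancestors of its members. There are at most $(h+1)^N$ schedules.

Fix a schedule and an index $i\le h$, and write $W=W_{i-1}$. Run the reduction, answering its $k$th call according to $M_{W_k}$ for each $k<i$. Let $S$ be the set submitted in call $i$. If this run does not lead to a base case of size $\lambda r$ at call $i$, let $S=\emptyset$.

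By Lemma 3.2, $S$ depends only on the coins at nodes of $W$. Condition on those coins. The contribution $j_e$ of an element $e$ to $J(W,S)$ is the number of steps its walk takes from nodes outside $W$. These variables are independent, and $\Pr[j_e\ge k]\le\Lambda^{-k}$. As $\Lambda\ge4$,
$$\mathbb E[2^{j_e}]\le1+\sum_{k\ge1}2^{k-1}\Lambda^{-k}\le1+\frac2\Lambda\le2^{3/\Lambda}.$$
Markov's inequality, the choice of $\Lambda$ and the bound on $D$ now give
$$\Pr[J(W,S)>X]\le2^{3\lambda r/\Lambda-X}\le2^{-\eta r/(72D)}\le r^{-\sqrt r}.$$

There are at most $(h+1)^{h+1}\le r^{\sqrt r/2}$ choices of schedule and index. So with the stated probability, $J\le X$ for all of them.

The open sets of the true run form a schedule, if we repeat the last one as needed. By Lemma 3.1, the simulation for that schedule reproduces the true run. □

### 3.4 Completing the Proof

The reduction is correct with probability at least $1/2$. The events of Lemma 2.4, Corollary 3.5 and Lemma 3.7 fail with total probability at most
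$$he^{-3h/4}+\tfrac14+r^{-\sqrt r/2},$$
which is less than $1/2$ for large $r$. So there is an outcome in which the reduction is correct and all three events hold.

In that outcome the appended static call builds $B=\mathrm{OPT}$, for which every node is tight. All nodes are then open, so
$$NA\le\eta NA+t(1+\eta)N.$$
This proves Theorem 2.2. □

## 4 Optimizing Without Base Cases

We now prove the upper bounds of Theorems 1.4 and 1.5. Both algorithms first find a basis that is correct on a coarse scale. They then repair it in many places at once.

### 4.1 Simultaneous Exchanges

Divide the weight order into intervals, called *cells*. Let $P_i$ be the union of the first $i$ cells. The *increment* of cell $i$ is $\mathrm{rk}\,P_i-\mathrm{rk}\,P_{i-1}$. A basis $T$ is *aligned* if $T\cap P_i$ is a basis of $P_i$ for every $i$.

An *exchange round* acts simultaneously on every cell that has an improving element outside $T$. It adds the lightest such element $e$ of the cell to $T$, and removes the heaviest element $f$ of the fundamental circuit of $e$.

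**Lemma 4.1.** *If all increments are at most $\rho$, then $\rho$ exchange rounds turn any aligned basis into $\mathrm{OPT}$.*

*Proof.* Let $T_i$ be the part of $T$ in cell $i$, and let $M_i=(M|P_i)/P_{i-1}$. The set $T$ is an aligned basis exactly when each $T_i$ is a basis of $M_i$.

For $e\notin T$ in cell $i$, the fundamental circuit of $e$ lies in $P_i$. Its intersection with the cell is the fundamental circuit of $e$ with respect to $T_i$ in $M_i$. So whether $e$ improves $T$ depends only on $T_i$. If it does, then $f$ is heavier than $e$ and lies in the same cell, and $T_i+e-f$ is a basis of $M_i$. Thus rounds preserve alignment, and a cell that is idle in one round stays idle.

Now let $e$ be the element added in cell $i$. By alignment and the choice of $e$, the elements of $T$ lighter than $e$ span all elements lighter than $e$. They do not span $e$, so $e\in\mathrm{OPT}$. The removed element is the heaviest of a circuit, so it is not in $\mathrm{OPT}$.

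A cell contains at most $\rho$ elements of $\mathrm{OPT}$, so it is active in at most $\rho$ rounds. After $\rho$ rounds, no element outside $T$ improves $T$. □

### 4.2 Using Static Calls

*Proof of the upper bound in Theorem 1.4.* Let $\rho=\min\{r,\lceil\sqrt{r\log(2m/r)}\rceil\}$. Start with one cell, and repeatedly halve any cell whose increment exceeds $\rho$. Each split takes one static call, to find the rank of the new prefix.

The cells at depth $d$ are disjoint, so at most $\min\{2^d,r/\rho\}$ of them are split. None is split once $2^d\ge m/\rho$. The number of splits is therefore $O((r/\rho)\log(2m/r))$.

One more call per cell extends a basis of $P_{i-1}$ to a basis of $P_i$, and these calls produce an aligned basis. Each exchange round takes the single call $(T,T)$. The total is
$$O\big((r/\rho)\log(2m/r)+\rho\big),$$
which is the claimed bound when $\rho<r$. When $\rho=r$ there are no splits, and $\rho+1$ calls suffice. □

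### 4.3 Using an Ordinary Verifier

We now allow only independence tests and verifications with weights of our choice.

**Lemma 4.2.** *An exchange round on $x\ge2$ elements can be performed with $O(\log x)$ verifications.*

*Proof.* List $T$ as $t_1,t_2,\dots$ in order of true weight. It suffices to find, for each $e\notin T$, the least $i(e)\ge0$ such that $t_1,\dots,t_{i(e)}$ span $e$.

Give $t_i$ weight $i$, and give $e$ weight $k_e+1/2$ for an integer $k_e$. The verifier reports $e$ exactly when $i(e)>k_e$. Each $k_e$ can be chosen separately, so all the binary searches run together. □

To build an aligned basis we use the random prefix method of Karp, Upfal and Wigderson [KUW88]. We include an analysis for completeness.

**Lemma 4.3.** *Let $I$ be independent and $|S|\le\rho$, where $\rho\ge2$. Then $I$ can be extended to a basis of $I\cup S$ with $O(\sqrt\rho\,\log^{3/2}\rho)$ expected calls.*

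*Proof.* We work in phases. One verification, with $I$ made lightest, finds the elements of $S$ not spanned by $I$. If there are none, stop. Otherwise order them randomly and add to $I$ the longest prefix that keeps it independent. Binary search finds this prefix with $O(\log\rho)$ tests.

View a phase as drawing elements one at a time until a draw fails or none remain. Let $x_j$ be the number of unspanned elements of $S$ after $j$ insertions in total. Suppose the current phase began after $i$ insertions, that $j$ have now been made, and that $x_j\ge1$. The next draw fails with probability at most
$$1-x_j/x_i\le\ln(x_i/x_j).$$
The first draw of a phase never fails, so for each $j$ at most one draw can fail.

Fix a positive integer $a$. At most $\rho/a$ phases make $a$ or more insertions. Every other phase, except possibly the last, ends in a failure with $j-i<a$ and $x_j\ge1$. The expected number of such failures is at most
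$$\mathbb E\sum_{j:\,x_j\ge1}\ln\frac{x_{\max(j-a,0)}}{x_j}\le a\ln\rho.$$
Taking $a=\lceil\sqrt{\rho/\ln\rho}\rceil$ gives $O(\sqrt{\rho\log\rho})$ expected phases. □

*Proof of Theorem 1.5.* To solve a set of $x\ge2$ elements, cut it into $\lceil x/\rho\rceil$ cells of at most $\rho=\lceil x^{2/3}\log^{1/3}x\rceil$ elements. Build an aligned basis by applying Lemma 4.3 to each cell in turn, and then apply Lemmas 4.1 and 4.2. The expected number of calls is
$$O\big((x/\sqrt\rho)\log^{3/2}x+\rho\log x\big)=O(f(x)),\qquad f(x)=x^{2/3}\log^{4/3}(x+2).$$
The same bound is trivial for $x<2$.

Use this procedure for the base cases in the algorithm of Lemma 1.7, with $p=1/2$, $t=\lceil\log(2m/r)\rceil$ and no limit on size. The output is always correct. Each base case has expected size at most $2r$: this is immediate for the first, and follows from Theorem 1.6 for the others. Since $f(x)=O(f(r)(1+x/r))$, each costs $O(f(r))$ expected calls. □

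Randomness is essential in Theorem 1.5.

**Lemma 4.4.** *With independence tests and a verifier that accepts arbitrary weights, a deterministic algorithm needs at least $r-1$ calls when $m=2r$.*

*Proof.* The matroid will consist of $r$ parallel pairs, which an adversary chooses as the calls arrive. Consider the set $T$ being tested or verified. If it has two unpaired elements, pair them and declare $T$ dependent. If it has one, pair it with any other unpaired element. In every case the answer is now determined, and at most one pair has been created.

After $r-2$ calls, some four elements $a,b,c,d$, in increasing order of weight, are unpaired. The pairings $\{ab,cd\}$ and $\{ac,bd\}$ are both consistent with the answers, and they have different optimum bases. □

## 5 Conclusion

For matroids of size polynomial in their rank, sampling uses the fewest base cases, up to a constant factor, of any black-box reduction that makes at most $r^{1/2-\epsilon}$ static calls. Choosing subproblems adaptively, changing weights and reading fundamental circuits do not improve on it. Slightly more than $\sqrt r$ static calls remove the need for base cases altogether.

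Two gaps remain. When $m$ is superpolynomial in $r$, Theorem 1.2(b) can fall short of sampling by a factor of $\log\log(m/r)$. For an ordinary verifier with independence tests and $m=3r$, the number of calls lies between $\Omega(r^{1/2})$ and $\tilde O(r^{2/3})$, and we do not know the right exponent.

## References

[AKZ19] Sepehr Assadi, Nikolai Karpov, and Qin Zhang. Distributed and streaming linear programming in low dimensions. In *Proceedings of PODS*, 2019.

[BHJM26] Kiarash Banihashem, MohammadTaghi Hajiaghayi, Mahdi JafariRaviz, and Danny Mittal. Matroid algorithms under size-sensitive independence oracles. arXiv:2605.00201, 2026.

[CGLS15] Kenneth L. Clarkson, Bernd Gärtner, Johannes Lengler, and May Szedlák. Random sampling with removal. arXiv:1512.04226.

[Cla95] Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

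[Kar98] David R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82:41–81, 1998.

[KKT95] David R. Karger, Philip N. Klein, and Robert E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2):321–328, 1995.

[KUW88] Richard M. Karp, Eli Upfal, and Avi Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253, 1988.

[LMSV11] Silvio Lattanzi, Benjamin Moseley, Siddharth Suri, and Sergei Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. In *Proceedings of SPAA*, 2011.

[Oxl11] James Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[SG24] Robert Streit and Vijay K. Garg. Reducing matroid optimization to basis search. arXiv:2408.04118, 2024.

[Yao77] Andrew C. Yao. Probabilistic computations: toward a unified measure of complexity. In *Proceedings of FOCS*, 1977.
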